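# Near-Optimal Local Dual Descent for Network Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed methods for network flow update each dual variable from data available within $N$ hops. Accelerated Dual Descent does so by truncating a series for the inverse Hessian, but this is only one of many $N$-hop rules. This paper asks whether a single rule can match all the others. We show that averaged relaxation over random blocks of diameter $O((N+1)\epsilon^{-2}\log(n/\epsilon))$ obtains, at every point, a fraction $1-\epsilon$ of the decrease of every $N$-hop descent rule. The blocks depend only on the topology, the competitor may be nonlinear and tailored to the instance, and no curvature bounds are assumed. In the quadratic case, one locally computable matrix dominates all $N$-hop approximate inverses of a weighted Laplacian in the semidefinite order, up to the factor $1-\epsilon$. Blocks of diameter $\Omega(N\log n)$ are necessary. A topological example shows that the result fails for general sparse Hessians.

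## I. Introduction

Dual descent for network flow can be implemented with exchanges between neighbors, but it converges slowly. Zargham, Ribeiro, Ozdaglar and Jadbabaie [1] proposed to improve each step by looking farther into the network. Their Accelerated Dual Descent algorithm, ADD-$N$, truncates the Neumann series of the inverse dual Hessian so that each node needs gradients from $N$ hops away. This raises a question about the information itself. How large a decrease can be extracted from $N$ hops, and is there one rule that always extracts it?

To make the question precise, we allow a competing rule to be designed with full knowledge of the graph, the costs and the current multipliers. It has two restrictions. Each node reads the supplies only within $N$ hops, and the step must not increase the dual function, whatever the supplies are (Section II). Such a rule can be tuned to one supply vector, so the best rule changes from one instance and iterate to the next.

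Nevertheless, a classical method competes with all of them. It minimizes the dual over the blocks of a random low-diameter decomposition and averages the resulting steps (Section III). With blocks larger than $N$ by a logarithmic factor, its decrease is at least $1-\epsilon$ times that of any competitor (Section IV). On planar networks the logarithm disappears. The same proof gives a Newton-type matrix whose condition number is within a factor $1/(1-\epsilon)$ of the best $N$-hop approximate inverse, for all edge weights (Section IV-A).

The proof decomposes flows into paths, and some such use of the network structure is unavoidable. For general sparse positive definite matrices, even blocks of polynomial diameter can square the best 1-hop condition number (Section V). We also show that ADD-$N$ can be arbitrarily far from the best local rule, and that block relaxation needs the logarithm (Section VI).

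Relaxation for convex network flow is studied in [2]. Rates for block methods on graphs, in terms of overlap and curvature, appear in [3], [4], and locality of optimal flows is studied in [5]. Optimality results in distributed optimization usually concern a worst case over objectives [6] or over edge weights [7]. The best preconditioner with a given sparsity pattern is considered in [8]. For diagonal patterns, Jacobi scaling is optimal up to the number of nonzeros per row [9], and near-optimal scalings can be computed centrally [10]. The closest work in technique averages local solutions over the decompositions of Linial and Saks [11] and their padded variants, for packing and covering programs [12] and for distance-bounded network design [13]. We borrow that construction. In those problems the local solutions approximate the global optimum. Here they may recover an arbitrarily small part of the optimality gap, and the task is to prove that other local rules recover little more. To our knowledge, this comparison is new even for quadratic costs.

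## II. The Network Flow Problem

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected directed graph with $n\ge2$ nodes and node-edge incidence matrix $A$. Connectivity and distances ignore orientation. Write $\mathcal B(X,r)$ for the nodes within $r$ hops of a node set $X$. Diameters of node sets are measured in $\mathcal G$. An edge *touches* $X$ if it has an endpoint in $X$. Superscripts denote vector components, and a matrix is *$N$-hop* if its $(i,j)$ entry vanishes whenever $\mathrm{dist}(i,j)>N$.

Given supplies $b\perp\mathbf 1$, the problem is

$$\text{minimize }\sum_{e\in\mathcal E}\phi_e(x^e)\quad\text{subject to } Ax=b. \tag{1}$$

**Assumption 1.** Each $\phi_e:\mathbb R\to\mathbb R$ is strictly convex and differentiable, and $\phi_e'$ is onto $\mathbb R$.

This assumption is in force throughout. The dual function is

$$q(\lambda)=\max_x\Big\{-\sum_e\phi_e(x^e)+\lambda^T(Ax-b)\Big\}.$$

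The maximizer $x(\lambda)$ satisfies $\phi_e'(x^e)=(A^T\lambda)^e$, and the gradient is $g=Ax(\lambda)-b$. The function $q$ is invariant under addition of constants, is strictly convex modulo constants, and attains its minimum $q^*$.

### A. Decrease of the dual function

Fix $\lambda$ and put $x=x(\lambda)$. Varying $b$ is then the same as varying $g$ over $\mathbf 1^\perp$, which is the range of $A$. Define the cost of a flow correction $y$ by

$$c(y)=\sum_e c_e(y^e),\qquad c_e(s)=\phi_e(x^e-s)-\phi_e(x^e)+\phi_e'(x^e)s .$$

Each $c_e$ is convex and nonnegative, vanishes at zero, and does not depend on $b$. Substituting $x-y$ in the definition of $q(\lambda+d)$ shows that a step $d$ decreases the dual by

$$P(d,g):=q(\lambda)-q(\lambda+d)=\min_y\{c(y)+d^T(Ay-g)\}=-g^Td-\sum_e\pi_e\big((A^Td)^e\big), \tag{2}$$

where $\pi_e(\xi)=\max_s\{-\xi s-c_e(s)\}$. The last expression defines $P(d,g)$ for all $g\in\mathbb R^n$.

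For $g\perp\mathbf 1$, Lagrange duality gives the largest decrease available from changing the multipliers on a node set $S$:

$$\Delta_S(g):=\max_{\mathrm{supp}\,d\subseteq S}P(d,g)=\min\{c(y): Ay=g\text{ on }S\}. \tag{3}$$

Both optima are attained, because the program on the right has feasible linear constraints and a finite coercive convex objective. Denote the optimizers by $d_S$ and $y_S$, normalizing $d_S\perp\mathbf 1$ when $S=\mathcal N$. Note that $\Delta_{\mathcal N}(g)=q(\lambda)-q^*$.

### B. Local descent rules

An *$N$-hop descent rule at $\lambda$* is a map $F:\mathbb R^n\to\mathbb R^n$ with two properties:

- *(Locality)* $F^i(g)$ depends only on the entries of $g$ in $\mathcal B(i,N)$.
- *(Descent)* $P(F(g),g)\ge0$ for all $g\perp\mathbf 1$.

The map need not be linear or continuous. It may depend arbitrarily on $\mathcal G$, the costs and $\lambda$. It may even be chosen with the actual $b$ in mind, as long as it does no harm for other supplies. Some such requirement is needed, since otherwise a constant map could jump to the optimum.

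ADD-$N$ is an example. Split the dual Hessian, which is a weighted Laplacian, as $H=D-B$ with $D$ its diagonal. The step of [1] is

$$F(g)=-\alpha\bar H g,\qquad \bar H=\sum_{i=0}^N(D^{-1}B)^iD^{-1}.$$

Since $D^{-1/2}BD^{-1/2}$ has spectrum in $[-1,1]$, we have $\bar H\succeq0$ and $\bar HH\bar H\preceq2\bar H$. If each $\phi_e''$ varies by a factor of at most $\kappa$, then (2) gives $P(F(g),g)\ge\alpha(1-\kappa\alpha)g^T\bar Hg$. Thus ADD-$N$ is a descent rule for $0\le\alpha\le1/\kappa$.

More generally, consider any deterministic algorithm that starts from $\lambda$, with $b^i$ known only to node $i$, and runs for $N$ communication rounds. It defines an $N$-hop descent rule provided its final multipliers are never worse than $\lambda$. It may use momentum, primal variables and messages of any size, and its intermediate iterates need not descend.

## III. Averaged Block Relaxation

Call a random node set $S$ *$(\rho,p,R)$-padded* if

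- every connected component of the subgraph induced by $S$ has diameter at most $R$, and
- $\Pr[\mathcal B(i,\rho)\subseteq S]\ge p>0$ for every node $i$.

We call these components *blocks*. The following construction is that of Linial and Saks [11]; see also [13].

**Lemma 1.** *For every integer $\rho\ge0$ and $\eta\in(0,1)$ there is a $(\rho,1-\eta,R)$-padded set with $R=2\lceil(4\rho+2)\eta^{-1}\ln(2n/\eta)\rceil$.*

**Proof.** Let $\theta=\exp(-\eta/(4\rho+2))$. Each node $v$ independently draws an integer $r_v\ge 0$ with $\Pr[r_v\ge k]=\theta^k$. The center of node $i$ is the lowest-numbered $v$ with $\mathrm{dist}(i,v)\le r_v$. Put $i$ in $S$ if this inequality is strict for its center. Two adjacent nodes of $S$ are each reached by the other's center, so their centers coincide. Hence every block lies in a ball $\mathcal B(v,r_v)$.

Fix $i$, and let $v$ be the lowest-numbered node with $r_v\ge\mathrm{dist}(i,v)-\rho$. Conditionally on $v$, memorylessness gives $r_v>\mathrm{dist}(i,v)+\rho$ with probability at least $\theta^{2\rho+1}\ge1-\eta/2$. In that event all of $\mathcal B(i,\rho)$ has center $v$ and lies in $S$. Finally, cap all radii at $R/2$. This changes the outcome with probability at most $n\theta^{R/2}\le\eta/2$. ∎

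*Averaged block relaxation* (ABR) is the iteration

$$\lambda_{k+1}=\lambda_k+\mathbb E\,[d_S], \tag{4}$$

where $d_S$ is computed at $\lambda_k$. By convexity of $q$,

$$q(\lambda_k)-q(\lambda_{k+1})\ge\mathbb E\,\Delta_S(g_k). \tag{5}$$

No edge joins two blocks, so (3) separates over blocks. With the sets of Lemma 1, node $i$ can evaluate its component of (4) from $n$ and the data within $O(R)$ hops. A cheaper variant samples one $S$ and takes the step $d_S$. Its expected decrease equals the right side of (5), so the decrease guarantees below hold for it in expectation. We count hops throughout and do not restrict message sizes.

### A. Convergence

ABR requires no step size or line search, and it allows bipartite graphs.

**Proposition 1.** *For every padded set and every $\lambda_0$, the flows $x(\lambda_k)$ generated by (4) converge to the solution of (1).*

**Proof.** By (5) the iterates stay in a sublevel set of $q$, which is compact modulo constants, and $\mathbb E\Delta_S(g_k)\to0$. Since $\mathbb E\Delta_S\ge p\,\Delta_{\{i\}}$ for each $i$, no change of a single coordinate decreases $q$ at a limit point. The gradient vanishes there, so every limit point is the minimizer modulo constants. Continuity of $x(\cdot)$ gives the claim. ∎

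## IV. Optimality Among Local Rules

The main result bounds the decrease of every local rule by the right side of (5).

**Proposition 2.** *Let $N\ge0$ and $K\ge1$ be integers, and let $S$ be $(\rho,p,R)$-padded with $\rho=(K+1)(8N+7)$. For every $\lambda$, every $N$-hop descent rule $F$ at $\lambda$, and every $g\perp\mathbf 1$,*

$$P(F(g),g)\le\frac{3-2p+3/K}{p^2}\;\mathbb E\,\Delta_S(g). \tag{6}$$

*In particular, for each $\epsilon\in(0,1)$ there is a padded set, depending only on $\mathcal G$, $N$ and $\epsilon$, with*

$$R=O\big((N+1)\,\epsilon^{-2}\log(n/\epsilon)\big), \tag{7}$$

*such that for all costs, all supplies and every $N$-hop descent rule $F$ at $\lambda_k$, ABR satisfies*

$$q(\lambda_k)-q(\lambda_{k+1})\ \ge\ (1-\epsilon)\big[\,q(\lambda_k)-q(\lambda_k+F(g_k))\,\big]. \tag{8}$$

Inequality (8) compares single steps from the same point, so every one-step guarantee for a local method transfers to ABR. For example, suppose that at each $\lambda$ some $N$-hop descent rule removes a fraction $\delta$ of the optimality gap. Then ABR, which knows neither these rules nor $\delta$, satisfies

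$$q(\lambda_k)-q^*\le\big(1-(1-\epsilon)\delta\big)^k\,(q(\lambda_0)-q^*).$$

Read in the other direction, (6) reduces impossibility results for all local descent rules to estimates of the flow problems in (3).

The logarithm in (7) comes only from Lemma 1. Graphs excluding a fixed minor have random partitions into sets of diameter $O((\rho+1)/\eta)$ in which each ball of radius $\rho+1$ lies in one part with probability at least $1-\eta$ [14], [15]. Deleting the nodes that have a neighbor in another part gives a padded set. On these graphs, which include planar networks, (8) therefore holds with $R=O((N+1)/\epsilon^2)$.

The difficulty in proving (6) is that the local flows $y_S$ cannot be merged into one cheap flow that routes $g$. Every such flow costs at least $q(\lambda)-q^*$, which may be far larger than $\mathbb E\Delta_S$. We instead route as much of $g$ as the local flows allow, and add the remainder one region at a time. This takes two lemmas. The first shows that all the partial remainders can still be routed locally. Write $r_X$ for the vector equal to $r$ on $X$ and to zero elsewhere.

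**Lemma 2.** *Let $I=\prod_e[l_e,u_e]$, and suppose some $y_1\in I$ satisfies $Ay_1=g$ on a node set $W_1$. There is a $z\in I$ such that $r=g-Az$ vanishes on $W_1$ and has the following property. If $y\in I$ satisfies $Ay=g$ on a set $W$, then for every node set $X$ there is an $a\in I$ with*

$$Aa=Az+r_X\quad\text{on }W.$$

**Proof.** Choose $z$ to minimize $\|g-Az\|_1$ over the nonempty compact set $\{z\in I:Az=g\text{ on }W_1\}$.

Given $y$ and $W$, apply conformal flow decomposition [16] to $y-z$. This writes $y-z$ as a sum of cycle flows and path flows, each agreeing in sign with $y-z$ on every edge it uses. Each path runs from a node where $A(y-z)>0$ to a node where $A(y-z)<0$. On $W$ we have $A(y-z)=r$.

No path has both ends in $W$. If one did, $r$ would be positive at its start and negative at its end, so neither end would lie in $W_1$. Adding a small multiple of that path flow to $z$ would keep $z$ in $I$, preserve the constraint on $W_1$, and reduce $\|r\|_1$.

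Let $a$ be $z$ plus the path flows that have an end in $X\cap W$. Each $a^e$ lies between $z^e$ and $y^e$, so $a\in I$. At a node of $X\cap W$, all paths with an end there are included, so $A(a-z)=r$. At a node of $W\setminus X$ none is included, because the other end of such a path lies outside $W$. There $A(a-z)=0$. ∎

The second lemma controls the effect of adding the remainder. Say that $f:\mathbb R^n\to\mathbb R$ has *range $h$* if it is a finite sum of terms $f_Z$, each depending only on the coordinates in a node set $Z$ of diameter at most $h$.

**Lemma 3.** *Let $f$ have range $h$ and satisfy*

$$0\le f(Ay)\le c(y)\quad\text{for all flows }y. \tag{9}$$

*Let $X_1,\dots,X_m$ partition $\mathcal N$, with empty parts allowed. Put $W_j=\mathcal B(X_j,2h+1)$, and let $E_j$ be the set of edges touching $W_j$. Let $g\perp\mathbf 1$, and let $y_j$ be a flow supported on $E_j$ with $Ay_j=g$ on $W_j$. Define*

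$$\mu_e=\max_jc_e(y_j^e),\qquad \nu_e=\#\{j\ge2:e\in E_j\}.$$

*Then $f(g)\le\sum_e(1+3\nu_e)\mu_e$.*

**Proof.** Let $[l_e,u_e]$ be the smallest interval containing $0,y_1^e,\dots,y_m^e$, and let $I$ be the product of these intervals. By convexity, $c_e\le\mu_e$ on $[l_e,u_e]$. Hence

$$0\le f(Aa)\le\sum_{e:\,a^e\ne0}\mu_e\qquad\text{for all }a\in I. \tag{10}$$

Take $z$ and $r$ from Lemma 2 and set $g_j=Az+r_{X_1\cup\dots\cup X_j}$. Then $g_1=Az$ and $g_m=g$.

We pair $f$ with a reflected copy, which will cancel the errors made by truncating flows. Let $\sigma^e=l_e+u_e$ if $\nu_e\ge1$, and $\sigma^e=z^e$ otherwise. Define

$$\bar f(\gamma)=f(\gamma)+f(A\sigma-\gamma).$$

Since $A\sigma-g$ lies in the range of $A$, (9) gives $f(g)\le\bar f(g_m)$. The flow $\sigma-z$ lies in $I$ and vanishes where $\nu_e=0$. Thus (10) gives

$$\bar f(g_1)=f(Az)+f(A(\sigma-z))\le\sum_e(1+\nu_e)\mu_e. \tag{11}$$

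Now fix $j\ge2$. Lemma 2, applied to $y_j$ and $W_j$, gives $a_0,a_1\in I$ with $Aa_0=g_{j-1}$ and $Aa_1=g_j$ on $W_j$. Set both flows to zero outside $E_j$, which preserves these properties. Let $v$ equal $\sigma-a_0-a_1$ on the edges touching $\mathcal B(X_j,h)$, and zero on the other edges. On the former edges $\nu_e\ge1$, and

$$a_0+v=\sigma-a_1,\qquad a_1+v=\sigma-a_0 .$$

Hence the four flows $a_0$, $a_1$, $a_0+v$ and $a_1+v$ lie in $I$ and are supported on $E_j$. We claim that

$$\bar f(g_j)-\bar f(g_{j-1})=f(Aa_1)-f(Aa_0)+f(A(a_0+v))-f(A(a_1+v)). \tag{12}$$

It suffices to check (12) for each term $f_Z$. There are three cases.

1. *$Z$ meets $X_j$.* Then $Z\subseteq\mathcal B(X_j,h)$. On $Z$ the four arguments on the right are $g_j$, $g_{j-1}$, $A\sigma-g_j$ and $A\sigma-g_{j-1}$, so the two sides agree.
2. *$Z$ misses $X_j$ and $Z\subseteq W_j$.* The left side is zero because $g_j=g_{j-1}$ on $Z$. Also $Aa_1=Aa_0$ on $Z$, so the first two terms on the right cancel, as do the last two.
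3. *$Z\not\subseteq W_j$.* Then every node of $Z$ is at distance at least $h+2$ from $X_j$. The left side is again zero, and $Av=0$ on $Z$. The first term on the right cancels the fourth, and the second cancels the third.

By (10) and (12), $\bar f(g_j)-\bar f(g_{j-1})\le2\sum_{e\in E_j}\mu_e$. Summing over $j\ge2$ and adding (11) proves the lemma. ∎

Proposition 2 follows by applying Lemma 3 to a partition built from independent copies of $S$.

**Proof (Proposition 2).** Let $f(\gamma)=P(F(\gamma),\gamma)$. By locality and the last expression in (2), $f$ has range $h=2N+1$. The descent property gives the lower bound in (9), and the minimum in (2) gives the upper bound. These are the only properties of $f$ that we use. Put $\ell=4h+3=8N+7$.

Draw independent copies $S_1,S_2,\dots$ of $S$. Independently, draw $k_1,k_2,\dots$ uniformly from $\{1,\dots,K\}$. Define

$$C_j=\{i:\mathrm{dist}(i,\mathcal N\setminus S_j)>k_j\ell\},\qquad X_j=C_j\setminus(C_1\cup\dots\cup C_{j-1}),$$

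where the distance to the empty set is infinite.

For an edge $e$, let $Z_e$ be the set of nodes within $2h+1$ hops of an endpoint. Its diameter is at most $\ell$. If $S_j$ contains the ball of radius $\rho=(K+1)\ell$ around an endpoint of $e$, then $Z_e\subseteq C_j$. Therefore

$$\tau_e=\min\{j:Z_e\subseteq C_j\}$$

is geometric with success probability at least $p$. In particular, finitely many $X_j$ partition $\mathcal N$ almost surely.

Since $W_j=\mathcal B(X_j,2h+1)\subseteq S_j$, we may take $y_j$ in Lemma 3 to be the restriction of $y_{S_j}$ to $E_j$. An edge $e$ belongs to $E_j$ exactly when $X_j$ meets $Z_e$. This requires that $j\le\tau_e$ and that $C_j$ meet $Z_e$. Thus $\nu_e\le\tau_e-1$, and bounding the maximum in $\mu_e$ by a sum gives

$$f(g)\le\sum_e\sum_{j\ge1}(3\tau_e-2)\,\mathbf 1\{\tau_e\ge j,\ C_j\cap Z_e\ne\emptyset\}\;c_e(y_{S_j}^e). \tag{13}$$

Fix $e$ and $j$. The event $\tau_e\ge j$ has probability at most $(1-p)^{j-1}$ and depends only on earlier draws. Condition on this event and on $S_j$, and write

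$$3\tau_e-2=(3j-2)+3(\tau_e-j).$$

The second part contributes to (13) only if $C_j$ meets $Z_e$ without containing it. For this to happen, $k_j\ell$ must lie in the half-open interval from the smallest to the largest value of $\mathrm{dist}(\cdot,\mathcal N\setminus S_j)$ on $Z_e$. That interval has length at most $\ell$, so the probability is at most $1/K$. When it happens, $\tau_e-j$ has conditional mean at most $1/p$.

Taking expectations in (13) now yields

$$f(g)\le\sum_{j\ge1}(1-p)^{j-1}\Big(3j-2+\frac3{Kp}\Big)\sum_e\mathbb E\,c_e(y_S^e)=\frac{3-2p+3/K}{p^2}\;\mathbb E\,\Delta_S(g),$$

which is (6).

Finally, take $\eta=\epsilon/7$ and $K=\lceil1/\eta\rceil$, and use Lemma 1. Then $R$ satisfies (7), and the reciprocal of the constant in (6) is at least $(1-\eta)^2/(1+5\eta)\ge1-\epsilon$. Together with (5), this gives (8). ∎

### A. Approximate Newton directions

ADD uses only the gradient and the Hessian, and it is linear in the gradient. Proposition 2 has a counterpart for methods of this form.

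Let $H=A\,\mathrm{diag}(w)A^T$ with positive weights $w_e$. Let $G_S$ be the inverse of the principal submatrix $H_{SS}$, extended by zeros, with $G_{\mathcal N}=H^\dagger$. Define

$$\bar G=\mathbb E\,G_S .$$

Expected block inverses of this kind also govern randomized Newton methods [17]. The matrix $\bar G$ is $R$-hop, and each of its rows is determined by the weights within $R+1$ hops. It can therefore be recomputed locally when the Hessian changes.

For a symmetric $M$ that is positive definite on $\mathbf 1^\perp$, let $\mathrm{cond}(M)$ be the ratio of the largest to the smallest value of $g^TMg/g^TH^\dagger g$ on that subspace.

**Proposition 3.** *Let $S$ be the padded set in the second part of Proposition 2. For all weights, and every symmetric $N$-hop matrix $M$ with $0\preceq M\preceq H^\dagger$ on $\mathbf 1^\perp$,*

$$(1-\epsilon)M\preceq\bar G\preceq H^\dagger\quad\text{on }\mathbf 1^\perp .$$

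*Consequently, $\mathrm{cond}(\bar G)\le\mathrm{cond}(M)/(1-\epsilon)$ for every symmetric $N$-hop $M$ that is positive definite on $\mathbf 1^\perp$.*

**Proof.** Take $c_e(s)=s^2/(2w_e)$. Then $\Delta_S(g)=\frac12g^TG_Sg$, and $\Delta_S\le\Delta_{\mathcal N}$ gives the upper bound. The function $f(\gamma)=\frac12\gamma^TM\gamma$ has range $2N+1$ and satisfies

$$0\le f(Ay)\le\Delta_{\mathcal N}(Ay)\le c(y).$$

The proof of Proposition 2 applies to this $f$ and gives the lower bound. For the last claim, scale $M$ so that the largest value of $g^TMg/g^TH^\dagger g$ is one. ∎

The first statement is stronger than the bound on condition numbers. Different $N$-hop matrices can be best in different directions, and $\bar G$ nearly matches each of them in its best direction.

## V. General Sparse Hessians

Proposition 3 makes sense for any positive definite 1-hop matrix $H$, and one might expect it to follow from sparsity alone. For diagonal preconditioners of general matrices, Jacobi scaling can square the optimal condition number [10]. We show that the same loss can occur with blocks far larger than those in (7).

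**Proposition 4.** *There are arbitrarily large connected graphs with the following property. For $0<t\le1$ there are positive definite 1-hop matrices $H_t$ and $M_t$, together with a vector $g\ne0$ and a constant $C$ independent of $t$, such that*

$$\frac tC\,H_t^{-1}\preceq M_t\preceq H_t^{-1}\qquad\text{and}\qquad g^TG_S\,g\le Ct^2\,g^TH_t^{-1}g$$

*for every $S$ whose blocks have diameter at most $n^{1/25}$. Here $G_S$ is formed from $H_t$.*

**Proof.** We use standard facts about simplicial cohomology and subdivision [18]. Fix a triangulation of the complex projective plane $\mathbb{CP}^2$, realized in Euclidean space, and take its $k$th barycentric subdivision. The nodes of the graph are the triangles of the subdivision. Two are adjacent if they share a vertex.

There are $n=O(120^k)$ triangles, each of Euclidean diameter $O((4/5)^k)$. Since $120^{1/25}<5/4$, the Euclidean diameter of the union of the triangles in any permitted block tends to zero uniformly as $k$ grows. Fix $k$ large. By the Lebesgue number lemma, each such union lies in an open vertex star of the original triangulation, which is contractible.

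Identify $\mathbb R^n$ with the real 2-cochains, and let $U$ and $V$ be the coboundary matrices into and out of this space. The second cohomology is one-dimensional. Hence there is a unit cocycle $g$ such that every $\gamma$ has an orthogonal decomposition

$$\gamma=u+sg+w,\qquad u\in\mathrm{range}\,U,\quad s\in\mathbb R,\quad w\perp\ker V.$$

Let $J$ be the symmetric matrix of the cup product form $\gamma\mapsto\langle\gamma\smile\gamma,[\mathbb{CP}^2]\rangle$. The cup product multiplies values on triangles that share a vertex, so $J$ is 1-hop. So are $UU^T$ and $V^TV$.

On cocycles this form depends only on the cohomology class, and the intersection form of $\mathbb{CP}^2$ is positive. Thus $(u+sg)^TJ(u+sg)=\beta s^2$ for some $\beta>0$. Since $\|w\|$ is bounded by a multiple of $\|V\gamma\|$, there is an $L>0$ with

$$|\gamma^TJ\gamma-\beta s^2|=|(2\gamma-w)^TJw|\le2L\|\gamma\|\,\|V\gamma\|. \tag{14}$$

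Define

$$H_t=\mathrm{Id}+t^{-2}UU^T,\qquad \tilde M_t=tJ+2L^2t^2\,\mathrm{Id}+2V^TV .$$

Put $Q=L^2t^2\|\gamma\|^2+\|V\gamma\|^2$. By (14), $\gamma^T\tilde M_t\gamma$ lies between $\beta ts^2+Q$ and $\beta ts^2+3Q$. Up to factors independent of $t$, therefore,

$$\gamma^T\tilde M_t\gamma\asymp t^2\|u\|^2+ts^2+\|w\|^2,\qquad \gamma^TH_t^{-1}\gamma\asymp t^2\|u\|^2+s^2+\|w\|^2 .$$

A fixed multiple $M_t$ of $\tilde M_t$ satisfies the first claim.

Now let $Y$ be a permitted block. Its triangles lie in a contractible set, so $g=Uy$ on $Y$ for some $y$ independent of $t$. Consequently,

$$g^TG_Yg=\max_{\mathrm{supp}\,v\subseteq Y}\{2g^Tv-v^TH_tv\}\le\max_v\{2y^TU^Tv-t^{-2}\|U^Tv\|^2\}\le t^2\|y\|^2 .$$

The matrix $G_S$ is the sum of $G_Y$ over the blocks of $S$, and there are finitely many possible blocks. Since $g^TH_t^{-1}g=1$, the second claim follows. ∎

As $t\to0$, no average of these block inverses dominates a fixed positive multiple of $M_t$. The condition number of $M_tH_t$ is $O(1/t)$. For a fixed padded set with these blocks, that of $\bar GH_t$ is $\Omega(1/t^2)$, because its largest eigenvalue is at least $\mathrm{tr}(\bar GH_t)/n=\mathbb E|S|/n\ge p$.

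## VI. Comparison with Polynomial Methods

ADD-$N$ can be arbitrarily worse than the best local rule. Take a path on four nodes with costs $x^2/(2w_e)$ and weights $(1,\delta,1)$, and let $g=\delta(0,1,-1,0)^T$. The optimality gap is $\delta/2$. Minimizing over the first two multipliers is a 1-hop descent rule, and it removes the whole gap. With any step size $0\le\alpha\le1$, ADD-$N$ decreases the dual by at most

$$g^T\bar Hg\le(N+1)\,g^TD^{-1}g\le2(N+1)\delta^2 .$$

This is a vanishing fraction of the gap as $\delta\to0$.

In the other direction, polynomials beat small blocks on graphs of large girth. The competitor below is standard Chebyshev acceleration, as used in [6].

**Proposition 5.** *There is an absolute constant $c_0>0$ such that the following holds for all integers $N,s\ge1$. There are arbitrarily large networks with maximum degree four and costs $x^2/2$, a nonzero $g\perp\mathbf 1$, and an $N$-hop descent rule $F$, such that $P(F(g),g)>0$ and*

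$$\Delta_S(g)\le1152\,\Big(\frac{s}{N+1}\Big)^2P(F(g),g)$$

*for every $S$ whose blocks have diameter at most $c_0s\log n$.*

**Proof.** Take a connected cubic graph with $n_0$ nodes and girth $\Omega(\log n_0)$ [19]. Replace each edge by a path of $s$ edges. Join two copies of the result by one edge between original nodes. For large $n_0$ the girth is $\Omega(s\log n)$, so for small enough $c_0$ every permitted $S$ induces a forest.

A connected subset of $S$ containing $k$ original nodes has at least $k+2$ boundary edges and at most $3s(k+2)$ nodes. Hence every $Y\subseteq S$ has at least $|Y|/(3s)$ boundary edges. For $v$ supported on $S$, apply this to the level sets of $v^2$ and use Cauchy–Schwarz, as in the proof of Cheeger's inequality:

$$\frac{\|v\|^2}{3s}\le\sum_{(i,j)\in\mathcal E}|(v^i)^2-(v^j)^2|\le(v^THv)^{1/2}\,(8\|v\|^2)^{1/2}.$$

Thus $H_{SS}\succeq\mathrm{Id}/(72s^2)$, and $\Delta_S(g)\le36s^2\|g\|^2$ for all $g\perp\mathbf 1$.

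Let $T_{N+1}$ be the Chebyshev polynomial, and define a polynomial $m$ of degree $N$ by

$$\xi\,m(\xi)=\tfrac12\big(1-T_{N+1}(1-\xi/4)\big).$$

Then $0\le\xi m(\xi)\le1$ on $[0,8]$, which contains the spectrum of $H$, and $m(0)=(N+1)^2/8$. The $N$-hop rule $F(g)=-m(H)g$ therefore satisfies $P(F(g),g)\ge\frac12g^Tm(H)g\ge0$.

The vector equal to $1$ on one copy and $-1$ on the other shows that the smallest positive eigenvalue $\xi_2$ of $H$ is at most $4/n$. For large $n$ we thus have $m(\xi_2)\ge(N+1)^2/16$. Taking $g$ to be a corresponding eigenvector gives $P(F(g),g)\ge(N+1)^2\|g\|^2/32$, and the claim follows. ∎

For quadratic costs, the actual decrease of ABR is at most $-g^T\mathbb E d_S=2\,\mathbb E\Delta_S(g)$. Choose $s$ to be a small constant multiple of $N$. Proposition 5 then shows that, for fixed $\epsilon$ and all sufficiently large $N$, inequality (8) requires $R=\Omega(N\log n)$, however the blocks are chosen. The dependence on $N$ and $n$ in (7) is therefore optimal for block relaxation. This lower bound does not address other algorithms.

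## VII. Conclusion

Averaged block relaxation obtains a fraction $1-\epsilon$ of the decrease of every $N$-hop descent rule, for all strictly convex costs satisfying Assumption 1 and at every iterate. For fixed $\epsilon$ it uses blocks of diameter $O((N+1)\log n)$ in general and $O(N+1)$ on networks excluding a fixed minor. Its quadratic version dominates all $N$-hop approximate inverses of the dual Hessian up to the same factor. That property belongs to network flow and fails for general sparse Hessians.

We have not determined the best dependence of the block diameter on $\epsilon$. Other natural extensions are to bounded message sizes and to multicommodity flows, where the path argument of Lemma 2 is no longer available.
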